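# Learning Joint Interventional Effects under Shared Confounding: Treewidth Determines the Size of the Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive outcome models, the joint effect of $K$ actions can be recovered from observational data and single-variable interventions, provided that no hidden confounder acts on two actions. We ask how many actions must be randomized together once confounders are shared. The answer is the treewidth, plus one, of the graph that joins actions with a common confounder. At this size, a signed sum of fewer than $2K$ regressions equals the joint effect. Below it, the outcome can be pure noise in every experiment while the joint effect is arbitrarily large, even if no shared confounder enters the outcome equation. We also give a necessary and sufficient polynomial-time test for any list of experiments. If the graph is unknown and has treewidth at most $w\ge1$, the required size is exactly $\min\{K,2w+2\}$.

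## 1 Introduction

Randomizing a few variables is often feasible when randomizing all of them is not. Kekić, Garrido Mejia and Schölkopf (2025) showed that additivity can close this gap. If each action has its own hidden confounder, and the outcome is a sum of action–confounder terms, then observational data and single-variable interventions determine the joint effect. They also allow confounders to be shared within a block of actions, as long as the whole block is randomized at once.

Blocks, however, grow quickly. Take a patient on many medications. Each dose responds to the doses already chosen and to symptoms that are never recorded. A symptom may bear on only two drugs, but such overlaps form chains, and a single chain can link all the drugs. The block result then calls for the very experiment we hoped to avoid. We therefore ask: *how many actions must be randomized together when confounders overlap?*

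Neither the length of the chain nor the number of actions per confounder gives the answer. Pairs suffice for a chain of any length. In other systems, each confounder acts on at most two actions, each action has three shared confounders, and a constant fraction of all actions must be randomized together.

We prove three main results:

1. The smallest sufficient experiment size is the treewidth of the confounding graph plus one, and an explicit formula attains it.
2. A list of experiments identifies the joint effect if and only if a small linear system is solvable.
3. Knowing only a bound on the treewidth doubles the required size.

## 2 Problem Statement

### 2.1 Background and Notation

We work with structural causal models (Pearl, 2009) whose variables take values in standard Borel spaces. Write $[K]=\{1,\dots,K\}$.

Let $H$ be a graph on $[K]$. A *connected set* is a nonempty vertex set that induces a connected subgraph. For such a set $D$, let $\partial D$ be the set of its neighbours outside $D$. For $S\subseteq[K]$, let $\mathcal D(S)$ be the collection of connected components of $H-S$. For a real function $\phi$ on connected sets, put
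$$\phi[S]=\sum_{D\in\mathcal D(S)}\phi(D).$$
This sum is empty when $S=[K]$.

**Definition 1 (Treewidth).** A *tree decomposition* of $H$ is a tree whose nodes $t$ carry *bags* $B_t\subseteq[K]$. Every edge of $H$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth $\operatorname{tw}(H)$ is the minimum of $\max_t|B_t|-1$ over all tree decompositions.

A *bramble* is a family of connected sets, any two of which intersect or are joined by an edge. We use one result from graph theory.

**Treewidth duality (Seymour and Thomas, 1993).** *Every graph $H$ has a bramble such that no set of at most $\operatorname{tw}(H)$ vertices meets all its members.*

### 2.2 Setting

There are actions $\mathbf A=(A_1,\dots,A_K)$, a real outcome $Y$, and hidden confounders $C_1,\dots,C_J$. Confounder $C_j$ may act on the actions in its nonempty *scope* $N_j\subseteq[K]$. The first $K$ confounders are *private*, with $N_k=\{k\}$. The others are *shared*. The structural assignments are
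$$A_k:=g_k\big(A_1,\dots,A_{k-1},(C_j)_{j:\,k\in N_j},V_k\big),\qquad Y:=f(\mathbf A,C_1,\dots,C_J,U),$$
where all the $C_j$, the $V_k$ and $U$ are mutually independent. As in Kekić et al., an action may depend on all earlier actions.

The *confounding graph* $H$ joins two actions if they lie in a common scope. The scopes are fixed and known, except in Section 6.4.

In *regime* $S\subseteq[K]$, each $A_k$ with $k\in S$ is replaced by an independent draw from a fixed law $\rho_k$. Let $\mathrm P^S$ be the resulting law of $(\mathbf A,Y)$, and let
$$m_S(\mathbf a)=\mathbb E\big[Y\mid \mathrm{do}(\mathbf a_S),\ \mathbf a_{[K]\setminus S}\big]$$
be its regression function. Regime $\emptyset$ is observational. The target is the *joint effect*
$$\mu(\mathbf a)=m_{[K]}(\mathbf a)=\mathbb E[Y\mid\mathrm{do}(a_1,\dots,a_K)].$$

**Identifiability.** A *design* $\mathcal S$ is a family of regimes, and $\mathcal S_d$ is the design of all regimes with $|S|\le d$. A quantity is *identifiable from* $\mathcal S$ in a model class if it agrees in any two models of the class that have the same action spaces, the same $\rho_k$, and the same $\mathrm P^S$ for all $S\in\mathcal S$. Our negative results therefore match entire distributions.

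## 3 Related Work

The closest work is Kekić et al. (2025). Their Theorem 1 treats an edgeless confounding graph. Their Corollary 1 randomizes whole connected components, so it gives no saving when $H$ is connected. They name more general confounding as a direction for future work.

Saengkyongam and Silva (2020) identify joint effects from observational data and single-variable interventions when all noise terms are additive and jointly Gaussian. We leave the action mechanisms and noise laws free. Nonparametric criteria for combining experiments (Lee et al., 2019; Jung et al., 2023) use only the causal graph and cannot exploit additivity. Jeunen et al. (2022) and Elahi et al. (2024) study the reverse passage, from joint interventions to individual effects.

Bravo-Hermsdorff et al. (2023) brought junction trees and linear systems over regimes to intervention generalization, in their Theorems 3.1 and 3.2. Our formulas have the same shape, and the pattern of bags minus their intersections is classical (Lauritzen, 1996). Their method needs factors that each depend on few regime indicators. Here a single term can depend on all $K$ indicators whenever $H$ is connected, in which case their graph of indicators is complete. The necessity part of their Theorem 3.2 concerns formulas built from products and ratios, while our lower bounds apply to every method.

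Our Lemma 1 is a version of the c-component factorization of Tian and Pearl (2002). Our counterexamples place keys on a spanning tree, adapting the parity constructions of Shpitser and Pearl (2006). The graphs used in Theorem 3 are extremal for an inequality of Joret and Wood (2012) on the treewidth of a graph and its complement. We know of no earlier result that identifies treewidth as the necessary size of an experiment.

## 4 Non-Identifiability under Shared Confounding

One shared confounder can defeat single-variable interventions, even if it does not enter the outcome equation.

**Example 1.** Let $C_1,C_2,V_2$ be fair signs in $\{\pm1\}$, and let the shared confounder $C_3$ be uniform on $[0,1]$. The first action has two coordinates. Set
$$A_1=(P,Z):=(C_3,C_1),\qquad A_2:=\begin{cases}V_2&\text{if }P=C_3,\\ C_2&\text{otherwise,}\end{cases}\qquad Y:=ZC_1+A_2C_2,$$
and let interventions be uniform.

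If $A_1$ is left alone, the first summand is $1$ and the second is a fair sign. If only $A_1$ is randomized, then $A_2$ detects this and compensates, so the summands swap roles. In the regimes $\emptyset$, $\{1\}$ and $\{2\}$, the actions are therefore uniform, and $Y$ is independent of them and uniform on $\{0,2\}$.

A second model, in which the actions and the outcome are independent noise, produces the same data. Its joint effect is $1$. The joint effect of the first model is $0$.

## 5 Assumptions

**Assumption 1 (Overlap).** The laws of $\mathbf A$ in all regimes have the same null sets.

**Assumption 2 (Additivity across Confounders).** The outcome has the form
$$Y:=\sum_{j=1}^J f_j(\mathbf A,C_j)+U,\tag{1}$$
and each summand is integrable in every regime.

Assumption 1 plays the role of the support condition of Kekić et al. Identities between regression functions are understood almost everywhere. For finite action spaces, the assumption holds if the observational law and the $\rho_k$ have full support.

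Assumption 2 allows arbitrary interactions among the actions. Since confounders may be vectors, it covers both additive models of Kekić et al. We call a model *basic* if its outcome equation is exactly the one in their main theorem:
$$Y:=\sum_{k=1}^K f_k(A_k,C_k)+U.\tag{2}$$
In a basic model, shared confounders act only on the actions. We prove sufficiency under (1) and necessity under (2), so our characterizations hold for both classes.

## 6 Theoretical Results

Assumptions 1 and 2 are in force throughout.

### 6.1 Identifiability of the Joint Effect

**Theorem 1 (Experiment Size).** *Let $w=\operatorname{tw}(H)$. The joint effect is identifiable from $\mathcal S_d$ if and only if $d\ge w+1$. More precisely:*

*(a) For every tree decomposition of $H$,*
$$\mu=\sum_{\text{nodes }t}m_{B_t}-\sum_{\text{edges }tu}m_{B_t\cap B_u}.\tag{3}$$
*The decomposition can be chosen so that (3) has at most $2(K-w)-1$ terms, each randomizing at most $w+1$ actions.*

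*(b) There are unit cubes, serving as action spaces, with the following property. For every bounded measurable $h$, some basic model has joint effect $\mu(\mathbf a)=h(x)$, where $x$ is the first coordinate of $a_1$. Yet in every regime of $\mathcal S_w$, the actions are uniform and $Y\sim\mathcal N(0,1)$ is independent of them.*

*(c) There are two basic models with actions in $\{\pm1\}$ that agree on $\mathcal S_w$ and whose joint effects differ by a nonzero multiple of $a_1$.*

*Proof sketch.* Randomizing $S$ cuts $H$ into components. Conditioning on the actions couples the confounders within a component, but not across components. It follows that
$$m_S(\mathbf a)=\mu(\mathbf a)+\sum_{D\in\mathcal D(S)}\phi_{\mathbf a}(D),\tag{4}$$
where the bias $\phi_{\mathbf a}(D)$ does not depend on which regime produced $D$. In (3), every bias cancels.

Conversely, the biases of different connected sets can be prescribed independently. As in Example 1, shared confounders let the last action of a connected set check whether any member has been randomized. Now take the bramble given by treewidth duality. Whenever $|S|\le w$, exactly one component of $H-S$ contains a member of the bramble. We let that component cancel the true effect. The full proof is in Appendix B.1. ∎

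Part (b) shows that below the threshold the data need not even bound the joint effect. Part (c) shows that non-identifiability does not depend on continuous actions, and that it affects contrasts between action levels.

Formula (3) gives an estimator: fit one regression per regime and add the fits with the indicated signs. It uses neither the causal order of the actions nor the edges between them. For an edgeless graph it reduces to $\sum_k m_{\{k\}}-(K-1)m_\emptyset$, the estimator of Kekić et al. For the path $1-2-\dots-K$ it reads
$$\mu=\sum_{k=1}^{K-1}m_{\{k,k+1\}}-\sum_{k=2}^{K-1}m_{\{k\}}.$$

The table compares experiment sizes. Its last row uses the linear treewidth of expanders (Grohe and Marx, 2009).

| Confounding graph | Size used by Kekić et al. | Necessary and sufficient size |
|---|---|---|
| No edges | $1$ | $1$ |
| Disjoint cliques | largest clique | largest clique |
| Tree, $K\ge2$ | $K$ | $2$ |
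| Cycle | $K$ | $3$ |
| Square grid, $K\ge4$ | $K$ | $\sqrt K+1$ |
| Cubic expander | $K$ | $\Theta(K)$ |

### 6.2 Arbitrary Designs

The available experiments may not come from a tree decomposition. The next result covers every design and every target regime.

**Theorem 2 (Complete Criterion).** *Let $\mathcal S$ be a design and let $R\subseteq[K]$. Then $m_R$ is identifiable from $\mathcal S$ if and only if there are real weights $(\alpha_S)_{S\in\mathcal S}$ with*
$$\sum_{S}\alpha_S=1,\qquad\sum_{S:\,D\in\mathcal D(S)}\alpha_S=\mathbf 1\{D\in\mathcal D(R)\}\quad\text{for every connected set }D.\tag{5}$$
*In that case $m_R=\sum_S\alpha_Sm_S$. Otherwise, identifiability fails already for basic models with binary actions.*

The proof is in Appendix B.2. For the joint effect, the indicator in (5) is always zero.

Only components that occur in some listed regime, or in $R$, give a nontrivial equation. The system thus has at most $K(|\mathcal S|+1)+1$ equations, and a design can be checked in polynomial time. Computing the optimal size in Theorem 1 is NP-hard, because computing treewidth is (Arnborg et al., 1987).

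**Example 2.** On the cycle $1-2-3-4-5-1$, listing the components of each regime verifies that
$$\mu=m_{134}+m_{145}+m_{125}+m_{235}-m_{135}-m_{14}-m_{25}.$$
The five triples contain no triangulation of the pentagon, so no tree decomposition has all its bags within these regimes. Thus there are identifying designs beyond those of (3). By Theorem 1, none of them reduces the size of the largest experiment below $\operatorname{tw}(H)+1$.

### 6.3 Mixed Interventional Effects

Without shared confounders, the design $\mathcal S_1$ identifies every $m_R$ as well as $\mu$ (Kekić et al., Proposition 1). With shared confounders, the two tasks separate. Let $\ell=\max_D|\partial D|$, the maximum being over connected sets.

**Proposition 1.** *Every $m_R$ is identifiable from $\mathcal S_{\ell+1}$. If $d<\ell$, some $m_R$ is not identifiable from $\mathcal S_d$.*

The proof is in Appendix B.3. On a star, experiments on pairs identify the effect of intervening on all $K$ actions. The effect of intervening on all the leaves is not identified even by the other $2^K-1$ regimes together. Indeed, no other regime has the centre alone as a component, so (5) fails.

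### 6.4 Unknown Confounding Graph

**Theorem 3.** *Let $w\ge1$, and consider all models, with any scopes, whose confounding graph has treewidth at most $w$. In this class, the joint effect is identifiable from $\mathcal S_d$ if and only if $d\ge\min\{K,2w+2\}$.*

The proof is in Appendix B.4, and its lower bound uses continuous actions. No faithfulness condition is needed, and the graph itself need not be identifiable. For example, when $K\ge4$, a known tree requires pairs and an unknown forest requires quadruples.

## 7 Discussion and Outlook

In a basic model, single-variable interventions would suffice if each summand of (2) were measured separately. Treewidth is therefore the exact cost of observing only their sum. This cost arises because the actions left alone can compensate for those that are randomized.

Our results concern identification. The regressions in (3) have $K$ arguments, and we have not studied their sample complexity. The lower bounds are worst-case statements, and they use the freedom of an action to respond to all earlier actions. We leave open the exact size when the causal graph among the actions is known to be sparse.

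Finally, a summand that mixes several confounders can be brought into the form (1) by merging those confounders. This may add edges to $H$, and the resulting upper bound need not be optimal for the unmerged model.

## Appendix A: Lemmas

### A.1 Decomposing the Bias

**Lemma 1.** *In every model there are numbers $\phi_{\mathbf a}(D)$, measurable in $\mathbf a$, such that (4) holds almost everywhere for every $S$.*

*Proof.* For a connected set $D$, let $J(D)=\{j:N_j\cap D\ne\emptyset\}$ and $\mathbf C^D=(C_j)_{j\in J(D)}$. We define laws $\pi_k^D(\cdot\mid\mathbf a_{\le k})$ for $\mathbf C^D$ recursively, starting from its marginal law $\pi_0^D$.

- If $k\notin D$, let $\pi_k^D(\cdot\mid\mathbf a_{\le k})=\pi_{k-1}^D(\cdot\mid\mathbf a_{<k})$.
- If $k\in D$, draw $\mathbf c\sim\pi_{k-1}^D(\cdot\mid\mathbf a_{<k})$ and an independent $V_k$. The vector $\mathbf c$ includes every confounder of $A_k$. Let $\pi_k^D(\cdot\mid\mathbf a_{\le k})$ be the conditional law of $\mathbf c$ given $g_k(\mathbf a_{<k},\mathbf c,V_k)=a_k$.

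On standard Borel spaces, these conditional laws can be chosen jointly measurable (Kallenberg, 2017, Chapter 1). Their definition does not refer to a regime.

Fix $S$. Each scope is a clique of $H$, so it meets at most one component of $H-S$. The sets $J(D)$ for $D\in\mathcal D(S)$ are therefore disjoint.

We claim that in regime $S$, given $\mathbf A_{\le k}=\mathbf a_{\le k}$, the blocks $\mathbf C^D$ and the remaining confounders are independent. Moreover, the blocks have laws $\pi_k^D$ and the remaining confounders have their marginal laws.

This holds for $k=0$. Suppose it holds for $k-1$. If $k\in S$, then $A_k$ is independent of the confounders and the earlier actions, so nothing changes. Otherwise $k$ lies in a component $D$. Given the earlier actions, $A_k$ is then a function of $\mathbf C^D$ and the fresh noise $V_k$. Conditioning on it preserves independence and changes only the law of that block, to $\pi_k^D$. This proves the claim.

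Now set
$$\phi_{\mathbf a}(D)=\sum_{j\in J(D)}\Big(\int f_j(\mathbf a,c_j)\,\pi_K^D(d\mathbf c\mid\mathbf a)-\mathbb E f_j(\mathbf a,C_j)\Big).$$
By integrability in the regimes $[K]\setminus D$ and $[K]$, and by Assumption 1, all terms are finite almost everywhere. Since $\mu(\mathbf a)=\sum_j\mathbb Ef_j(\mathbf a,C_j)+\mathbb EU$, the claim for $k=K$ gives (4). ∎

Call weights $(\alpha_S)$ *balanced for $H$* if $\sum_S\alpha_S=1$ and $\sum_{S:\,S\cap T=\emptyset}\alpha_S=0$ for every connected set $T$.

**Lemma 2.** *As $D$ and $T$ range over connected sets, the functions $S\mapsto\mathbf 1\{D\in\mathcal D(S)\}$ and the functions $S\mapsto\mathbf 1\{T\cap S=\emptyset\}$ span the same space. Consequently, balanced weights satisfy $\mu=\sum_S\alpha_Sm_S$.*

*Proof.* A connected set that avoids $S$ lies in exactly one component, so
$$\mathbf 1\{T\cap S=\emptyset\}=\sum_{D\supseteq T}\mathbf 1\{D\in\mathcal D(S)\}.$$
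A connected set $D$ is a component exactly when it avoids $S$ and $\partial D\subseteq S$. Inclusion–exclusion gives
$$\mathbf 1\{D\in\mathcal D(S)\}=\sum_{E\subseteq\partial D}(-1)^{|E|}\,\mathbf 1\{(D\cup E)\cap S=\emptyset\},$$
and each $D\cup E$ is connected. The spans are thus equal. Balanced weights annihilate this span, so they cancel the biases in (4). ∎

### A.2 Prescribing the Bias

The next two constructions use uniform $\rho_k$ and $U=0$. For each connected set $T$, fix a spanning tree of the subgraph induced by $T$. Give each edge $e$ of this tree an independent random *key* $\xi_{T,e}$. Store the key in one confounder whose scope contains both ends of $e$.

**Lemma 3 (Continuous Actions).** *Let $\phi$ be a real function on connected sets, let $b\in\mathbb R$, and let $h$ be bounded and measurable. There is a basic model, whose action spaces are cubes depending only on $H$, with the following property. In every regime $S$, the vector $\mathbf A$ is uniform and*
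$$Y\mid\mathbf A\ \sim\ \mathcal N\big(h(X)(b+\phi[S]),\,1\big),$$
*where $X$ is the first coordinate of $A_1$.*

*Proof.* By Lemma 2, there are coefficients $\lambda_T$, indexed by connected sets, such that $\phi[S]=\sum_{T:\,T\cap S=\emptyset}\lambda_T$ for all $S$.

*Keys.* Let the keys and the private confounders be uniform on $[0,1)$. Keys, private confounders and action coordinates are added modulo one. Orient each spanning tree towards $\max T$. For $k\in T$, let $\eta_{T,k}$ be the sum of the keys on edges leaving $k$, minus the sum on edges entering $k$. Then action $k$ has access to $\eta_{T,k}$, and $\sum_{k\in T}\eta_{T,k}=0$.

The variables $\eta_{T,k}$ with $k<\max T$ are independent and uniform. To see this, list them from the leaves towards the root. Each contains the key of its outgoing edge, which has not appeared earlier in the list.

*Actions.* Let $X$ be uniform noise. For each connected $T\ni k$ with $k<\max T$, give $A_k$ the coordinate $A_{T,k}:=\eta_{T,k}$. From its keys, the earlier actions and $X$, action $k$ can compute
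$$\theta_k=h(X)\sum_{T:\,\max T=k}\lambda_T\,\mathbf 1\Big\{\eta_{T,k}+\sum_{i\in T\setminus\{k\}}A_{T,i}=0\Big\}.$$
Let $F$ be the distribution function of $\mathcal N(0,1/K)$, and let $V_k'$ be independent noise with that law. The last coordinate of $A_k$ is
$$Z_k:=F(\theta_k+V_k')-C_k.$$

*Outcome.* With the convention $F^{-1}(0)=0$, put
$$Y:=b\,h(X)+\sum_kF^{-1}(Z_k+C_k).$$
This has the form (2), with $b\,h(X)$ included in $f_1$.

*Verification.* Fix $S$, and let $k=\max T\notin S$. The expression tested in $\theta_k$ equals $\sum_{i\in T\cap S}(A_{T,i}-\eta_{T,i})$. This is zero if $T$ avoids $S$, and is uniform otherwise. Hence, almost surely,
$$\sum_{k\notin S}\theta_k=h(X)\,\phi[S].$$
It follows that
$$Y=h(X)(b+\phi[S])+\sum_{k\notin S}V_k'+\sum_{k\in S}F^{-1}(Z_k+C_k).$$

The coordinates $X$ and $A_{T,k}$ are independent and uniform in every regime. No $\theta_k$ involves a private confounder or any $Z_i$. Each $C_k$ therefore makes one variable uniform and independent of all the rest: this variable is $Z_k$ if $k\notin S$, and $Z_k+C_k$ if $k\in S$. So $\mathbf A$ is uniform. The last two sums consist of $K$ independent $\mathcal N(0,1/K)$ variables that are independent of $\mathbf A$. ∎

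**Lemma 4 (Binary Actions).** *Let $b$ and the values of $\phi$ be nonnegative integers. Let $L$ be a positive integer with $L\ge b$ and $L\ge\phi[S]$ for all $S$. For every sufficiently small $\varepsilon>0$, there is a basic model with actions in $\{\pm1\}$ and the following property. In every regime $S$, the vector $\mathbf A$ is uniform. Given $\mathbf A=\mathbf a$, the outcome is distributed as a sum of $(K+1)L$ independent signs, of which $b+\phi[S]$ have mean $\varepsilon a_1$ and the others have mean zero.*

*Proof.* For $W\subseteq[K]$, let $n(W)$ be the sum of $\phi$ over the components of the subgraph induced by $W$. Thus $n([K]\setminus S)=\phi[S]$. For connected $T$, $x\in\{\pm1\}$ and $\beta\in\{\pm1\}^L$, define
$$\psi_T(x,\beta)=\sum_{W\subseteq T}(-1)^{|T\setminus W|}\prod_{i=1}^{n(W)}(1+\varepsilon x\beta_i).$$
Since $T\neq\emptyset$, this function has mean zero for uniform $\beta$. It tends to zero uniformly as $\varepsilon\to0$.

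*Outcome.* Each private confounder $C_k$ contains two independent uniform strings $\beta_k^{+},\beta_k^{-}\in\{\pm1\}^L$. Let $Y_0$ be the sum of all entries of the selected strings $\beta_1^{A_1},\dots,\beta_K^{A_K}$. To obtain $Y$, add $L$ further independent signs, of which $b$ have mean $\varepsilon A_1$ and the rest are fair. Generate them from $A_1$ and a part of $C_1$ that no action uses. The outcome has the form (2), and it remains to control the law of $(\mathbf A,Y_0)$.

*Actions.* Let the keys be fair signs. Let $\eta_{T,k}$ be the product of the keys at $k$ in the tree of $T$. Give every confounder, private or shared, an independent *label* that is uniform over the connected sets.

Say that $k$ *follows* $T$ if $k\in T$ and all confounders of $A_k$ have label $T$. An action follows at most one set. Let $p_T>0$ be the probability that every member of $T$ follows $T$.

Given the confounders and $\mathbf a_{<k}$, let $A_k$ take the value $a_k$ with probability $(1+a_ku_k)/2$, where
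$$u_k=\begin{cases}0&\text{if $k$ follows no set},\\ \eta_{T,k}&\text{if $k$ follows $T$ and }k<\max T,\\ \eta_{T,k}\,p_T^{-1}s_T\prod_{i\in T\setminus\{k\}}a_i&\text{if $k$ follows $T$ and }k=\max T.\end{cases}$$
Here, writing $r=\max T$,
$$s_T=\begin{cases}\psi_T(a_1,\beta_r^+)-\psi_T(a_1,\beta_r^-)&\text{if }r>1,\\ \psi_T(1,\beta_1^+)-\psi_T(-1,\beta_1^-)&\text{if }r=1.\end{cases}$$
For small $\varepsilon$ we have $|u_k|\le1$, so these are valid mechanisms.

*Verification.* Fix $\mathbf a$ and $\tau\in\mathbb R$. Let $\widetilde{\mathbb E}$ denote expectation when the entries of the selected strings $\beta_k^{a_k}$ have mean $\tanh\tau$ and everything else is unchanged. For $W=[K]\setminus S$,
$$\mathbb E^S\big[e^{\tau Y_0}\mathbf 1\{\mathbf A=\mathbf a\}\big]=2^{-K}(\cosh\tau)^{KL}\,G(W),\qquad G(W)=\widetilde{\mathbb E}\prod_{k\in W}(1+a_ku_k).\tag{6}$$
Put $z=1+\varepsilon a_1\tanh\tau$. We claim that $G(W)=z^{n(W)}$.

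Consider the Möbius transform
$$\widehat G(T)=\sum_{W\subseteq T}(-1)^{|T\setminus W|}G(W)=\widetilde{\mathbb E}\prod_{k\in T}a_ku_k.$$
Let $T$ be connected. The product vanishes unless each member of $T$ follows some set. Adjacent actions share a confounder, so all members must then follow the same set $T'\supseteq T$.

If $T'\ne T$, some edge of the tree of $T'$ has exactly one end in $T$. Its key appears once in the product, so this case contributes zero.

The case $T'=T$ has probability $p_T$. The keys then cancel, and the product equals $a_rs_T/p_T$. The unselected string $\beta_r^{-a_r}$ is still uniform, so its term has mean zero. Therefore
$$\widehat G(T)=\widetilde{\mathbb E}\,\psi_T(a_1,\beta_r^{a_r})=\sum_{W\subseteq T}(-1)^{|T\setminus W|}z^{n(W)}.$$

So $G$ and $z^n$ have the same Möbius transform on connected sets. Both equal $1$ at $\emptyset$. Both are multiplicative over disjoint sets with no edge between them; for $G$ this holds because such sets use different, independent confounders. Their Möbius transforms inherit this multiplicativity and hence agree everywhere. Möbius inversion proves the claim.

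Setting $\tau=0$ in (6) shows that $\mathbf A$ is uniform. The conditional moment generating function of $Y_0$ is then $(\cosh\tau)^{KL}z^{\phi[S]}$. A sign with mean $\varepsilon a_1$ has moment generating function $z\cosh\tau$, which gives the stated law. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

(a) The coefficients in (3) sum to one, since a tree has one more node than it has edges.

Let $T$ be connected. For each $v\in T$, take the subtree of bags containing $v$. The subtrees of adjacent vertices intersect, so the union of these subtrees is a tree. Its nodes are the bags that meet $T$. Its edges are the pairs $tu$ for which $B_t\cap B_u$ meets $T$. The regimes that meet $T$ thus have total weight one, and those that avoid $T$ have total weight zero. The weights are balanced, and Lemma 2 gives (3).

For the count, start from an optimal decomposition and contract edges until no bag is contained in a neighbouring bag. Root the tree at a bag of size $w+1$. Every other bag contains a vertex absent from its parent. By the subtree property, these vertices are distinct and lie outside the root bag. There are therefore at most $K-w$ bags, and at most $2(K-w)-1$ terms.

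(b) Take the bramble given by treewidth duality. Let $\chi(D)=1$ if $D$ contains a member of it, and let $\chi(D)=0$ otherwise. If $|S|\le w$, some member avoids $S$. Any two such members intersect or are adjacent, so they all lie in one component of $H-S$. Hence $\chi[S]=1$ on $\mathcal S_w$, whereas $\chi[S]=0$ for $S=[K]$. Apply Lemma 3 with $(b,\phi)=(1,-\chi)$.

(c) Apply Lemma 4 to $(b,\phi)=(0,\chi)$ and to $(b,\phi)=(1,0)$, with common $L$ and $\varepsilon$. The two models agree on $\mathcal S_w$. Their joint effects are $0$ and $\varepsilon a_1$. ∎

### B.2 Proof of Theorem 2

If (5) holds, Lemma 1 gives $m_R=\sum_S\alpha_Sm_S$.

Suppose that (5) has no solution. Define the integer vectors
$$v_S=\big(1,\ (\mathbf 1\{D\in\mathcal D(S)\})_D\big).$$
Then $v_R$ lies outside the span of $\{v_S:S\in\mathcal S\}$. So some integer vector $(b,\phi)$ is orthogonal to that span but not to $v_R$. In other words,
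$$b+\phi[S]=0\quad(S\in\mathcal S),\qquad b+\phi[R]\ne0.$$
Split this vector into its positive and negative parts, $(b^+,\phi^+)$ and $(b^-,\phi^-)$. Apply Lemma 4 to each, with common $L$ and $\varepsilon$. For $S\in\mathcal S$ we have $b^++\phi^+[S]=b^-+\phi^-[S]$, so the two laws $\mathrm P^S$ coincide. The regressions in regime $R$ differ by $\varepsilon a_1(b+\phi[R])\neq0$. ∎

### B.3 Proof of Proposition 1

Let $D$ be connected and let $v\in D$. Then $D$ is a component of $H-\partial D$, and removing $v$ changes no other component. By Lemma 1,
$$m_{\partial D}(\mathbf a)-m_{\partial D\cup\{v\}}(\mathbf a)=\phi_{\mathbf a}(D)-\sum_{D'}\phi_{\mathbf a}(D'),$$
where $D'$ ranges over the components of $D\setminus\{v\}$. Both regimes belong to $\mathcal S_{\ell+1}$. Induction on $|D|$ therefore determines every $\phi_{\mathbf a}(D)$. Equation (4) then gives $\mu$ from $m_\emptyset$, and hence every $m_R$.

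Conversely, choose $D$ with $|\partial D|=\ell$ and put $R=\partial D$. Every regime with $D\in\mathcal D(S)$ contains $\partial D$. If $d<\ell$, the equation for $D$ in (5) reads $0=1$, and Theorem 2 applies. ∎

### B.4 Proof of Theorem 3

*Sufficiency.* The case $d\ge K$ is immediate, so let $d\ge2w+2$. Take two models in the class that agree on $\mathcal S_d$, with graphs $H$ and $H'$. By Appendix B.1, there are weights $\alpha$ and $\alpha'$ on $\mathcal S_{w+1}$ that are balanced for $H$ and $H'$ respectively. Define
$$\gamma_Q=\sum_{S\cup S'=Q}\alpha_S\alpha'_{S'}.$$
These weights are supported on $\mathcal S_{2w+2}$. For every $T\subseteq[K]$,
$$\sum_{Q:\,Q\cap T=\emptyset}\gamma_Q=\Big(\sum_{S:\,S\cap T=\emptyset}\alpha_S\Big)\Big(\sum_{S':\,S'\cap T=\emptyset}\alpha'_{S'}\Big).$$
This equals $1$ for $T=\emptyset$. It vanishes if $T$ is connected in either graph. So $\gamma$ is balanced for both graphs, and by Lemma 2 both joint effects equal $\sum_Q\gamma_Qm_Q$.

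*Necessity.* Form a graph from a clique $x_0,\dots,x_w$ by attaching a leaf $y_i$ to each $x_i$. Since $w\ge1$, it has treewidth $w$. Its complement consists of the clique $y_0,\dots,y_w$, with each $x_i$ joined to $w$ of these vertices. The complement therefore also has treewidth $w$.

Let $q=\min\{K,2w+2\}$. Restrict both graphs to the same $q$ vertices, label these by $[q]$, and add $K-q$ isolated vertices. Call the results $H$ and $H'$, and give each edge its own shared confounder. A graph or its complement is always connected, so every nonempty $T\subseteq[q]$ is connected in $H$ or in $H'$.

By inclusion–exclusion,
$$\mathbf 1\{[q]\subseteq S\}=1+\sum_{\emptyset\ne T\subseteq[q]}(-1)^{|T|}\,\mathbf 1\{T\cap S=\emptyset\}.$$
Assign each $T$ to one graph in which it is connected. Lemma 2 turns the right-hand side into $1+\phi[S]-\phi'[S]$, where $\phi[S]$ is computed in $H$ and $\phi'[S]$ in $H'$.

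Apply Lemma 3 with $h=1$, to $(1,\phi)$ on $H$ and to $(0,\phi')$ on $H'$. Pad the actions with unused uniform coordinates so that the action spaces coincide. The two basic models agree in every regime with $|S|<q$. Their joint effects are $1$ and $0$. ∎
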